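\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\wlim}{\rightharpoonup}
\newcommand{\R}{\mathbf R}
\newcommand{\rZ}{\mathrm Z}
\newcommand{\rU}{\mathrm U}
\newcommand{\rT}{\mathrm T}
\newcommand{\rP}{\mathrm P}
\newcommand{\rL}{\mathrm L}
\newcommand{\bT}{\mathbf T}
\newcommand{\bt}{\mathbf t}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title[Mosco convergence of Rockafellian relaxations]
{A short proof of convergence for risk-averse Rockafellian relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

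\begin{document}

\begin{abstract}
A short proof is given of the weak-strong $\Gamma$-convergence theorem of
Antil, Bustos, Carney and Venegas for Rockafellian relaxations of risk-averse
problems with corrupted data. The proof starts from the penalty term, which
sends the perturbation variables strongly to zero whenever the objective values
stay bounded above. One application of Fatou's lemma, at the uncorrupted data,
then suffices. The approximation hypothesis on the sample space, the dominated
convergence step and the case analysis in the lower bound are all removed. The
conclusion improves to Mosco convergence, which the original work left open.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Decisions under uncertainty are often judged by their worst outcomes, for
instance through the Conditional Value-at-Risk \cite{RU00}. When a partial
differential equation links the control to the state \cite{KS16}, this leads to
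the minimization of
\begin{equation}\label{eq:cvar}
f_0(z)+\gamma+\kappa\,\mathbb E\big[\big(g(s(\cdot,z))-\gamma\big)_+\big]
\end{equation}
over controls $z$ and thresholds $\gamma\in\R$. Here $s$ is the solution map,
$g$ is a quantity of interest, $f_0$ is a control cost, and
$\kappa=(1-\beta)^{-1}$ for a risk level $\beta\in(0,1)$. A small error in the
probability distribution can move the minimizers of \eqref{eq:cvar} a long way.
Rockafellian relaxation counters this by letting the optimizer alter the data
at a price.

The authors in \cite{RCE25} developed this approach in finite dimensions and
justified it by epi-convergence. Later work covers chance constraints
\cite{TR25} and contingent claims \cite{BDH26}; see also \cite{FKR22} for
expectations under varying measures. For risk-neutral problems in Banach
spaces, the work in \cite{ACDR24} established $\Gamma$-convergence when either
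the density or the support is corrupted, and Mosco convergence when the sample
space is finite.

The closest work is that of Antil, Bustos, Carney and Venegas \cite{ABCV26},
who allow both corruptions at once in a smoothed version of \eqref{eq:cvar}, on
a sample space that may be infinite-dimensional. Their central consistency
result, \cite[Theorem~4.3]{ABCV26}, states that the corrupted Rockafellians
$\Gamma$-converge to the uncorrupted one when controls converge weakly and
perturbations converge strongly. In \cite[Remark~4.3]{ABCV26} they suggest that
Mosco convergence might be reached by building compact operators into the
functionals.

The first objective of this note is to simplify the proof of that theorem. The
argument in \cite{ABCV26} passes to the limit in the integral at an arbitrary
perturbation, and only then examines the penalty, case by case. We use the
penalty first, as in the classical analysis of exterior penalty methods
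\cite{FM68}. This leaves a single limit point to consider, and it supplies
strong convergence to that point. We also never pass to the limit in the
truncated domains of integration. The truncation is absorbed into the
perturbation in the lower bound, and it has a favorable sign in the upper
bound. The two ingredients that remain, namely the recovery sequence and
Fatou's lemma along an almost everywhere convergent subsequence, are taken from
\cite[Theorem~3.1]{ACDR24} and \cite{ABCV26}.

The second objective is to record that the shorter argument proves more. It
gives Mosco convergence of the unmodified functionals, without the
approximation hypothesis \cite[Assumption~4.1]{ABCV26}, and it allows the
smoothing to vanish together with the corruption. Our statement makes explicit
two conditions on which the proof in \cite{ABCV26} relies: the penalty is
nonnegative, and the rate condition involves $I-\eta_\eps$, where $\eta_\eps-I$
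is printed. Neither is a restriction for the norm penalties proposed there. For
general penalties, the theorem is false without either of them.

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:analysis}
contains the theorem and its proof. Section~\ref{sec:cases} treats particular
cases and gives the counterexamples just mentioned.
Section~\ref{sec:conclusions} concludes.

\section{Notation and preliminaries}\label{sec:notation}

Let $\rZ$ and $\rU$ be Banach spaces and let $\Xi$ be a normed space. Let $\mu$
be a $\sigma$-finite measure on $(\Xi,\cA)$, and let $\rho=d\mathbb P/d\mu$ be
the uncorrupted probability density. We write $\chi_S$ for the characteristic
function of a set $S$ and $I$ for the identity map of $\Xi$, and we agree that
$0\cdot\infty=0$. Given $q,q'\in[1,\infty]$, set
\[
\rT:=\rL^q(\Xi),\qquad \bT:=\rL^{q'}(\Xi;\Xi),\qquad
X:=\rZ\times\R,\qquad Y:=\rT\times\bT,
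\]
where the Lebesgue and Bochner spaces refer to $\mu$. Decisions are denoted by
$x=(z,\gamma)\in X$ and perturbations by $y=(t,\bt)\in Y$. As the hypotheses of
\cite[Theorem~4.3]{ABCV26} require, $\rho\in\rT$ and $I\in\bT$.

\begin{assump}[Problem data]\label{as:data}\hfill
\begin{enumerate}
\item The map $s:\Xi\times\rZ\to\rU$ satisfies $s(\xi_n,z_n)\wlim s(\xi,z)$
whenever $\xi_n\to\xi$ and $z_n\wlim z$.
\item The functions $f_0:\rZ\to(-\infty,+\infty]$ and $g:\rU\to\overline\R$ are
sequentially weakly lower semicontinuous.
\end{enumerate}
\end{assump}

The positive part is smoothed as in \cite{CM95,KS16,ABCV26}. For a probability
density $\zeta$ on $\R$ with $m:=\int_\R|\sigma|\zeta(\sigma)\,d\sigma<\infty$
and for $\delta>0$, let
\begin{equation}\label{eq:smoothing}
(r)_{+,\delta}:=\int_{-\infty}^r\int_{-\infty}^{\tau/\delta}
\zeta(\sigma)\,d\sigma\,d\tau
=\int_\R(r-\delta\sigma)_+\,\zeta(\sigma)\,d\sigma ,
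\end{equation}
the equality being Tonelli's theorem. Put also $(r)_{+,0}:=r_+$. Each of these
functions extends to a continuous nondecreasing map
$\overline\R\to[0,+\infty]$. With $\kappa>0$ fixed, we abbreviate
\[
f(x):=f_0(z)+\gamma,\qquad
j_\delta(\xi,x):=\kappa\,\big(g(s(\xi,z))-\gamma\big)_{+,\delta}\in[0,+\infty].
\]
A continuous nondecreasing map commutes with the limit inferior. Hence, by
Assumption~\ref{as:data}, $\xi_n\to\xi$ and $x_n\wlim x$ imply
\begin{equation}\label{eq:lsc}
\liminf_n f(x_n)\ge f(x)>-\infty
\quad\text{and}\quad
\liminf_n j_\delta(\xi_n,x_n)\ge j_\delta(\xi,x).
\end{equation}
In particular, $j_\delta(\cdot,x)$ is a Borel function, so
$j_\delta(\omega(\cdot),x)$ is measurable for every $\omega\in\bT$.

\begin{definition}[Modes of convergence]\label{def:mosco}
Functionals $\phi_\eps:X\times Y\to\overline\R$ Mosco converge to $\phi$ as
$\eps\downarrow0$ if, at every $(x,y)\in X\times Y$,
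\begin{enumerate}
\item $\limsup_{\eps\downarrow0}\phi_\eps(x_\eps,y_\eps)\le\phi(x,y)$ for some
$(x_\eps,y_\eps)\to(x,y)$;
\item $\liminf_{\eps\downarrow0}\phi_\eps(x_\eps,y_\eps)\ge\phi(x,y)$ for all
$(x_\eps,y_\eps)\wlim(x,y)$.
\end{enumerate}
The weak-strong $\Gamma$-convergence of \cite{ABCV26} is the weaker property in
which \textup{(2)} is required only when $x_\eps\wlim x$ and $y_\eps\to y$.
\end{definition}

The proof below quotes two facts: Fatou's lemma for nonnegative functions, and
the existence of an almost everywhere convergent subsequence in any
norm-convergent sequence of $\rL^p$.

\section{Analysis of the corrupted Rockafellians}\label{sec:analysis}

\subsection{The Rockafellian functionals}\label{subsec:functionals}

The uncorrupted objective and its Rockafellian are
\[
\varphi^\delta(x):=f(x)+\int_\Xi j_\delta(\cdot,x)\,\rho\,d\mu,
\qquad
\Phi^\delta(x,y):=
\begin{cases}\varphi^\delta(x)&\text{if }y=0,\\
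+\infty&\text{otherwise.}\end{cases}
\]
For each $\eps>0$ we are given a corrupted density $\rho_\eps\in\rT$, a
corruption map $\eta_\eps\in\bT$, a set $\Xi_\eps\in\cA$, a parameter
$\theta_\eps\ge0$, and a set $D_\eps\subset Y$ of admissible perturbations.
With a penalty function $\cH$, the corrupted Rockafellian is
\begin{equation}\label{eq:rock}
\Phi^\delta_\eps(x,y):=f(x)
+\int_{\Xi_\eps}j_\delta(\eta_\eps+\bt,x)\,(\rho_\eps+t)\,d\mu
+\theta_\eps\,\cH(y)\qquad\text{if }y\in D_\eps,
\end{equation}
and $\Phi^\delta_\eps(x,y):=+\infty$ otherwise. The perturbation that undoes
the corruption is
\[
\bar y_\eps:=(\rho-\rho_\eps,\;I-\eta_\eps).
\]

\begin{assump}[Penalty and corruptions]\label{as:corruption}\hfill
\begin{enumerate}
\item $\cH:Y\to[0,+\infty)$, and $\cH(y_n)\to0$ implies $y_n\to0$ strongly.
\item $\rho_\eps=0$ a.e.\ outside $\Xi_\eps$.
\item $\bar y_\eps\in D_\eps$, and $\rho_\eps+t\ge0$ a.e.\ for all
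$(t,\bt)\in D_\eps$.
\end{enumerate}
\end{assump}

\begin{remark}\label{rem:setting}
The setting of \cite[Theorem~4.3]{ABCV26} is a special case.
Assumption~\ref{as:data} is part of Assumptions 2.1 and 2.2 of that paper.
Items (1) and (2) above are among its requirements on $\cH$ and $\rho_\eps$
(see Section~\ref{subsec:penalty} regarding $\cH\ge0$). Its admissible set is
\begin{equation}\label{eq:D}
D_\eps=\big(\rT_\eps\cap(\rP-\rho_\eps)\big)\times\bT_\eps ,
\end{equation}
where $\rP$ is the set of bounded probability densities. The space $\rT_\eps$
consists of the $t\in\rT$ whose restriction to $\Xi_\eps$ lies in a given
linear space containing $\rho_\eps|_{\Xi_\eps}$. Likewise, $\bT_\eps$ consists
of the $\bt\in\bT$ whose restriction lies in a given linear space containing
$I|_{\Xi_\eps}$ and $\eta_\eps|_{\Xi_\eps}$. The theorem assumes
$\rho\in\rP\cap\rT_\eps$, so (3) holds by linearity and the definition of
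$\rP$.
\end{remark}

\subsection{Mosco convergence}

\begin{theorem}\label{thm:main}
Fix $\delta\ge0$, let Assumptions~\ref{as:data} and~\ref{as:corruption} hold,
and suppose that
\begin{equation}\label{eq:rate}
\theta_\eps\to+\infty\quad\text{and}\quad
\theta_\eps\,\cH(\bar y_\eps)\to0\qquad\text{as }\eps\downarrow0 .
\end{equation}
Then $\Phi^\delta_\eps$ Mosco converges to $\Phi^\delta$. In particular, it
weak-strong $\Gamma$-converges to $\Phi^\delta$.
\end{theorem}

\begin{proof}
By \eqref{eq:rate}, $\cH(\bar y_\eps)\to0$, and therefore $\bar y_\eps\to0$.

For the limit superior condition at $(x,y)$, take $(x,y+\bar y_\eps)$. Only
$y=0$ needs checking, and there $j_\delta\,\rho\ge0$ gives
\[
\Phi^\delta_\eps(x,\bar y_\eps)
=f(x)+\int_{\Xi_\eps}j_\delta(\cdot,x)\,\rho\,d\mu+\theta_\eps\cH(\bar y_\eps)
\le\varphi^\delta(x)+o(1).
\]

For the limit inferior condition, it suffices to show that
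$\Phi^\delta(x,y)\le c$ whenever $\eps_n\downarrow0$, $(x_n,y_n)\wlim(x,y)$ and
$\Phi^\delta_{\eps_n}(x_n,y_n)\le c\in\R$ for all $n$. In this situation
$y_n=(t_n,\bt_n)\in D_{\eps_n}$, so the integral in \eqref{eq:rock} is
nonnegative and
\[
0\le\theta_{\eps_n}\cH(y_n)\le c-f(x_n).
\]
The right-hand side is bounded above by \eqref{eq:lsc}. Thus $\cH(y_n)\to0$,
whence $y_n\to0$ strongly and $y=0$. Since $\rho_{\eps_n}$ vanishes outside
$\Xi_{\eps_n}$, it follows that
\[
p_n:=\chi_{\Xi_{\eps_n}}(\rho_{\eps_n}+t_n)
=\rho_{\eps_n}+\chi_{\Xi_{\eps_n}}t_n\to\rho\ \text{ in }\rT,
\qquad
\omega_n:=\eta_{\eps_n}+\bt_n\to I\ \text{ in }\bT .
\]
Pass to a subsequence along which both limits hold a.e. Then
$\liminf_n j_\delta(\omega_n,x_n)\,p_n\ge j_\delta(\cdot,x)\,\rho$ a.e., by
\eqref{eq:lsc} where $\rho>0$ and by nonnegativity where $\rho=0$. Fatou's
lemma yields
\[
\Phi^\delta(x,y)=\varphi^\delta(x)
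\le\liminf_n f(x_n)+\liminf_n\int_\Xi j_\delta(\omega_n,x_n)\,p_n\,d\mu
\le c.\qedhere
\]
\end{proof}

\begin{remark}
Both halves of the proof in \cite{ABCV26} use the limit $\chi_{\Xi_\eps}\to1$
a.e., which is obtained from an approximation hypothesis and an exhaustion of
$\Xi$. The upper bound combines this limit with dominated convergence. None of
these steps occurs above, and nothing has to be proved about a perturbed limit
$(\rho+t,I+\bt)$. We have also not used reflexivity, compact embeddings, or the
lower semicontinuity and coercivity of $\cH$.
\end{remark}

\section{Particular cases and examples}\label{sec:cases}

The proof of Theorem~\ref{thm:main} does not depend on this section.

\subsection{Vanishing smoothing}

The limits $\eps\downarrow0$ and $\delta\downarrow0$ are taken one after the
other in \cite[Theorems 4.3 and 4.4]{ABCV26}. They may be taken together, at
any relative speed.

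\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, let $D_\eps$ be given by
\eqref{eq:D} and let $0\le\delta_\eps\to0$. Then $\Phi_\eps^{\delta_\eps}$
Mosco converges to the Rockafellian $\Phi^0$ of \eqref{eq:cvar}.
\end{corollary}

\begin{proof}
By \eqref{eq:smoothing}, $r_+-m\delta\le(r)_{+,\delta}\le r_++m\delta$. Every
admissible $\rho_\eps+t$ is a probability density, so
$\Phi^0_\eps-\kappa m\delta_\eps\le\Phi^{\delta_\eps}_\eps
\le\Phi^0_\eps+\kappa m\delta_\eps$.
Now apply Theorem~\ref{thm:main} with $\delta=0$.
\end{proof}

\subsection{Norm penalties and general penalties}\label{subsec:penalty}

The rate condition of \cite[Theorem~4.3]{ABCV26} is printed as
\begin{equation}\label{eq:printed}
\theta_\eps\,\cH(\rho-\rho_\eps,\;\eta_\eps-I)\to0 .
\end{equation}
However, the recovery sequence used there is $\bar y_\eps$, and the version for
corrupted supports in \cite[Section~5.3]{ABCV26} has the sign of
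\eqref{eq:rate}. Either sign implies $\bar y_\eps\to0$, so our proof of the
limit inferior condition covers both.

The two rate conditions are equivalent if $\cH(t,-\bt)\le C\,\cH(t,\bt)$ for
some constant $C$. This holds for every sum of powers of a norm of $t$ and a
norm of $\bt$. It also holds for every norm equivalent to that of $Y$. The
latter class contains the penalties proposed in \cite{ABCV26}, namely the norm
of $Y$ or a stronger one, because a finite lower semicontinuous norm on a
Banach space is continuous. For all these penalties, Theorem~\ref{thm:main}
contains the statement exactly as printed.

For general $\cH$, the sign must be that of \eqref{eq:rate}. To see this, take
$\rZ=\rU=\Xi=\Xi_\eps=\R$, let $\mu=\mathbb P$ be the Dirac mass at $0$, and
put $f_0=0$, $s(\xi,z)=\xi$ and $\theta_\eps=1/\eps$. Identifying functions
with their values at $0$, we have $Y=\R^2$, $\rho=\rho_\eps=1$ and $I=0$. With
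$\rT_\eps=\bT_\eps=\R$, the set \eqref{eq:D} is $\{0\}\times\R$. Let $g(0)=0$
and $g=+\infty$ elsewhere, and choose
\[
\eta_\eps=-\eps,\qquad \cH(t,\bt)=|t|+\bt^2+\bt_+ .
\]
This penalty is continuous, convex and coercive, and it vanishes only at $0$.
The left-hand side of \eqref{eq:printed} equals $\eps$. Yet
$\Phi^\delta_\eps(x,y)$ is finite only for $y=(0,\eps)$, where it equals
$\varphi^\delta(x)+1+\eps$. As
$\varphi^\delta(x)=\gamma+\kappa(-\gamma)_{+,\delta}$ is finite and continuous,
the limit superior condition fails at every $(x,0)$.

Nonnegativity of $\cH$ is invoked in the proof in \cite{ABCV26}, although it is
absent from the list of properties of $\cH$ given there. It is needed as well.
In the same setting, take $g=0$ and $\eta_\eps=I$, and let $\cH$ be the
Euclidean norm except that $\cH(0,1)=-1$. Then $\cH$ is lower semicontinuous
and coercive, $\cH(0)=0$, and $\cH(y_n)\to0$ forces $y_n\to0$. But
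$\Phi_\eps^\delta(x,(0,1))\to-\infty$, so the limit inferior condition fails.

\subsection{Proper truncations of the sample space}

Theorem~\ref{thm:main} makes no claim about existence of minimizers or
convergence of infima, and both can fail for the set \eqref{eq:D}. Suppose that
$\mu(\Xi\setminus\Xi_\eps)>0$, and choose $B\subset\Xi\setminus\Xi_\eps$ with
$0<\mu(B)<\infty$. For $t=\chi_B/\mu(B)-\rho_\eps$ we have $(t,0)\in D_\eps$,
and the integral in \eqref{eq:rock} vanishes. Therefore
\[
\Phi^\delta_\eps\big((z,\gamma),(t,0)\big)=f_0(z)+\gamma+\theta_\eps\cH(t,0),
\]
which is unbounded below in $\gamma$ whenever $f_0(z)<\infty$. For such
truncations, the existence result \cite[Theorem~4.1]{ABCV26} thus needs a
further hypothesis.

\section{Conclusions}\label{sec:conclusions}

Consistency of the relaxation in \cite{ABCV26} follows from one bound on the
penalty and one application of Fatou's lemma. Since the penalty itself turns
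weak convergence of the perturbations into strong convergence, Mosco
convergence requires no compact operators. The problem data enter the proof
only through \eqref{eq:lsc} and $j_\delta\ge0$, so the argument applies to any
integrand with these two properties.

\end{document}
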